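# Supercoercive Ekeland functions and convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function is an Ekeland function in the sense of J.-P. Penot when each of its linear perturbations has at most one critical value. Here criticality refers to the Fréchet subdifferential. We ask how much convexity this property forces on a lower semicontinuous supercoercive function. On a Banach space with the Radon–Nikodým property, we prove that the weak closure of the epigraph is convex. The weak closure cannot be omitted: every infinite-dimensional separable Banach space carries a nonconvex, locally Lipschitz, supercoercive function each linear perturbation of which has at most one critical point. On $\ell_2$ this function can be taken semiconcave and equal to $\frac12\|x\|^2$ outside the unit ball. Likewise, the closed bounded Ekeland subsets of a separable Banach space are all convex if and only if the space is finite-dimensional. In $\ell_2$ there are closed Ekeland sets which contain the unit sphere and lie in an arbitrarily thin shell around it.

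**Key words:** convexity, Ekeland function, Ekeland set, Legendre transform, Radon–Nikodým property, subdifferential

**Mathematics Subject Classification:** 49J52, 46B22, 46B20, 52A07

## 1 Introduction

Uniqueness often forces convexity. A closed subset of $\mathbb R^n$ with unique nearest points is convex, and so is a smooth function on $\mathbb R^n$ with superlinear growth and one-to-one gradient. The present paper deals with the uniqueness property which makes the Legendre transform of a nonconvex function single-valued.

Following Ekeland [5], Penot [12] singled out the functions with this property, named them Ekeland functions, and used them to extend the convex theory of characteristics. His nonconvex examples include concave functions, indefinite quadratic forms, saddle functions and positively homogeneous functions. None of these has the superlinear growth usually required of a Hamiltonian. His integral functionals may have it, but they rely on a special feature of $L_1$. Similarly, the nonconvex Ekeland sets exhibited in [12] are cones and epigraphs, hence unbounded. Our aim is to find out whether, in a space as regular as a Hilbert space, the class goes beyond convexity for supercoercive functions and for bounded sets.

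The answer has two parts. In a space with the Radon–Nikodým property, a lower semicontinuous supercoercive Ekeland function is convex up to weak closure (Theorem 3.2). In finite dimensions it is therefore convex. On the other hand, convexity itself fails in every infinite-dimensional separable Banach space, even when no two points share a Fréchet subgradient (Theorem 4.1). In $\ell_2$ the failure can be very large: the unit sphere is a Hausdorff limit of closed Ekeland sets (Theorem 5.3). To our knowledge, no nonconvex example of either kind was known in a reflexive space.

Throughout, $X$ is a real Banach space with dual $X^*$, closed unit ball $B$ and open unit ball $U$. Functions take values in $\mathbb R\cup\{+\infty\}$, and l.s.c. means lower semicontinuous for the norm topology. A function $f$ is *supercoercive* if $f-c\|\cdot\|$ is bounded below for every $c>0$. At a point where $f$ is finite, the *Fréchet subdifferential* is given by
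$$y\in\partial f(x)\iff f(x+h)\ge f(x)+\langle y,h\rangle-o(\|h\|).$$
Replacing $o(\|h\|)$ by $O(\|h\|^2)$ gives the smaller *proximal subdifferential* $\partial_Pf(x)$. The *normal cone* to a set $S$ at $x\in S$ is $N(S,x):=\partial\iota_S(x)$, where $\iota_S$ is the indicator function of $S$.

Section 2 recalls the definitions and the earlier results. We then prove the positive theorem, construct the nonconvex function, and pass to sets. The last section compares the examples with Legendre sets and Chebyshev sets.

## 2 Preliminaries: uniqueness and convexity

The following notions are those of [12, Definitions 4.1 and 5.1].

**Definition 2.1** *A function $f$ is an Ekeland function if*
$$y\in\partial f(x)\cap\partial f(x')\ \Longrightarrow\ \langle y,x\rangle-f(x)=\langle y,x'\rangle-f(x').$$
*A set $S$ is an Ekeland set if $\iota_S$ is an Ekeland function, that is, if $\langle y,x\rangle=\langle y,x'\rangle$ whenever $y\in N(S,x)\cap N(S,x')$.*

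Both properties are invariant under affine isomorphisms. An Ekeland function is also an Ekeland function for $\partial_P$, in the obvious sense. We say that $\partial f$ is *injective* if $\partial f(x)\cap\partial f(x')=\varnothing$ for $x\neq x'$. This is stronger than the Ekeland property.

Two kinds of convexity criteria are close to our subject. The first concerns $C^1$ functions on $\mathbb R^n$ with locally injective gradient and is due to Ball [1]; see Guerra and Tione [6] for a recent development. The second concerns the global minimizers of the linear perturbations of a function. It starts from Klee's theorem on weakly closed Chebyshev sets [8] and includes the results of Volle and Hiriart-Urruty [16] and of Saint Raymond [14]. These results assume weak closedness or weak lower semicontinuity, which we do not.

Outside reflexive spaces, bounded nonconvex Ekeland sets can be obtained from known facts. On $L_1[0,1]$, Fréchet subgradients of integral functionals are global subgradients ([2], [12, Example 9]), so the $\{0,1\}$-valued functions form an Ekeland set. In $c_0$, Edelstein and Thompson [3] found a bounded convex body sharing no nonzero support functional with the unit ball. The union of the ball and a distant translate of that body is an Ekeland set. Neither phenomenon occurs in a reflexive space.

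Besides Ekeland's variational principle [4] and elementary convex calculus, we use two known results. A minimum is *strong* if every minimizing sequence converges to the minimizer. Recall that reflexive spaces have the Radon–Nikodým property.

**Theorem 2.2** (Stegall [15]; see [13, Section 5]) *Let $X$ have the Radon–Nikodým property, and let $h$ be proper and l.s.c., with $h\ge c\|\cdot\|-b$ for some $c>0$, $b\in\mathbb R$. Then there are $y\in X^*$ of arbitrarily small norm such that $h-y$ attains a strong minimum.*

**Theorem 2.3** (see [10, Section 3.2]) *Let $h$ be a proper l.s.c. function on a reflexive space.*

*(a) If the range of $\partial h$ is bounded, then $h$ is finite and Lipschitz.*

*(b) If $\partial h$ is monotone, then $h$ is convex.*

Theorem 2.3 is needed only in Section 6.

## 3 Convexity of the weak closure

To exploit the Ekeland property, one must produce two points with exactly the same subgradient. We obtain them from the infimal convolution of $f$ with a small homothetic copy of itself. The next lemma adapts the familiar fact that a functional which strongly exposes a sum of two sets strongly exposes each of them. Below, $|\cdot|$ is the Euclidean norm of $\mathbb R^d$.

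**Lemma 3.1** *Let $X$ have the Radon–Nikodým property and let $f$ be proper, l.s.c. and supercoercive. Let $P:X\to\mathbb R^d$ be linear and continuous, and let $\tau\in(0,1)$. Then there is $y_0\in X^*$ with $\|y_0\|\le\tau$ such that*
$$F(u,v):=f(u)+\tau f(v)+\tfrac12|P(u+\tau v)|^2-\langle y_0,u+\tau v\rangle$$
*attains its infimum on $X\times X$.*

**Proof.** Take $b\ge0$ with $f\ge2\|\cdot\|-b$. Let $h$ be the l.s.c. hull of
$$w\mapsto\inf\{f(u)+\tau f(v):u+\tau v=w\}+\tfrac12|Pw|^2 .$$
It is proper and $h\ge2\|\cdot\|-2b$. By Theorem 2.2 there is $y_0$ with $\|y_0\|\le\tau$ such that $h-y_0$ has a strong minimum at some point $w$. The minimum value is $\inf F$.

Let $(u_n,v_n)$ be a minimizing sequence for $F$. It is bounded, since
$$F(u,v)\ge\|u\|+\tau\|v\|-2b. \tag{1}$$
Passing to a subsequence, we may assume that the four bounded sequences
$$f(u_n)-\langle y_0,u_n\rangle,\qquad f(v_n)-\langle y_0,v_n\rangle,\qquad Pu_n,\qquad Pv_n$$
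converge. Then $F(u_n,v_k)\to\inf F$ as $n$ and $k$ tend to infinity independently. Since the minimum is strong, $u_n+\tau v_k\to w$. Hence $(u_n)$ and $(v_n)$ are Cauchy sequences. Their limits minimize the l.s.c. function $F$. $\square$

**Theorem 3.2** *Let $X$ have the Radon–Nikodým property. Let $f$ be proper, l.s.c. and supercoercive, and suppose that $f$ is an Ekeland function, or merely an Ekeland function for $\partial_P$. Then the weak closure of $\operatorname{epi}f$ is the closed convex hull of $\operatorname{epi}f$.*

**Proof.** Let $a=\sum_i\lambda_ia_i$ be a convex combination of points of $\operatorname{dom}f$, and let $t:=\sum_i\lambda_if(a_i)$. It suffices to show that $(a,t)$ lies in the weak closure of $\operatorname{epi}f$. After a translation, $a=0$. We claim that for every continuous linear map $P:X\to\mathbb R^d$,
$$\inf_{x\in X}\big(f(x)+|Px|^2\big)\le t. \tag{2}$$
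Granting this, apply it to $nP$. We get points $x_n$ with $f(x_n)+n^2|Px_n|^2\le t+1/n$. As $f$ is bounded below, $Px_n\to0$, while $(x_n,t+1/n)\in\operatorname{epi}f$. Since $P$ is arbitrary, the theorem follows.

To prove (2), let $\tau\in(0,1)$, and let $y_0$ and a minimizer $(u,v)$ be given by Lemma 3.1. Put $y:=y_0-P^*P(u+\tau v)$. Varying $u$ and $v$ separately, we find that for all $h\in X$,
$$f(u+h)\ge f(u)+\langle y,h\rangle-\tfrac12|Ph|^2,$$
$$f(v+h)\ge f(v)+\langle y,h\rangle-\tfrac\tau2|Ph|^2. \tag{3}$$
Thus $y\in\partial_Pf(u)\cap\partial_Pf(v)$, and so
$$f(u)-\langle y,u\rangle=f(v)-\langle y,v\rangle. \tag{4}$$

We check that $u$ and $v$ are bounded independently of $\tau$. By (1) and $F(u,v)\le F(a_1,a_1)$, this is true of $u$ and $\tau v$, hence of $y$. Then (3) with $h=a_1-v$ gives $f(v)\le C(1+\|v\|)$, with $C$ independent of $\tau$. Supercoercivity now bounds $v$.

Take $h=a_i-v$ in (3), multiply by $\lambda_i$ and sum. This gives $f(v)-\langle y,v\rangle\le t+O(\tau)$. On the other hand,
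$$f(u)-\langle y,u\rangle=f(u)+|Pu|^2+\tau\,Pu\cdot Pv-\langle y_0,u\rangle=f(u)+|Pu|^2+O(\tau).$$
By (4), $f(u)+|Pu|^2\le t+O(\tau)$. Letting $\tau\to0$ proves (2). $\square$

**Corollary 3.3** *Let $X$ have the Radon–Nikodým property. Every proper, weakly l.s.c., supercoercive Ekeland function on $X$ is convex. Every closed bounded Ekeland subset of $X$ is weakly dense in its closed convex hull.*

In particular, in finite dimensions, the generalized Legendre Hamiltonians of [12, Section 6] are convex as soon as they are l.s.c. and supercoercive. This holds for any subdifferential containing $\partial_P$.

Neither the growth assumption nor the assumption on $X$ can be dropped from Theorem 3.2.

**Example 1.** On $\mathbb R^2$ let $f(x):=\min(|x_1|+2|x_2|,\,2|x_1|+|x_2|)$. This function is nonconvex and has linear growth. By positive homogeneity, $\langle y,x\rangle=f(x)$ whenever $y\in\partial f(x)$, so $f$ is an Ekeland function (compare [12, Example 7]).

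**Example 2.** Let $\theta:\mathbb R\to[0,\infty)$ be a $C^\infty$ function which vanishes on $[-1,1]$ and equals $t^2$ for $|t|\ge2$. For $x\in c_0$ put $\hat x(s):=\sum_{n\ge1}x_ns^n$ and
$$f(x):=\cos x_1+\sum_{n\ge1}\theta(x_n)+\frac12\int_0^{1/2}\hat x(s)^2\,ds .$$
The sum is locally finite. The function $f$ is $C^\infty$, weakly l.s.c. and supercoercive. It is not convex, since its second derivative at $0$ along the first basis vector is $-1+1/24$.

The derivatives of the first two terms are finitely supported sequences. So if $f'(x)=f'(x')$ and $w:=x-x'$, then $\int_0^{1/2}\hat w(s)s^n\,ds=0$ for all large $n$. By the Weierstrass theorem $\hat w=0$, hence $x=x'$. Thus $f'$ is injective. A related use of finitely supported derivatives appears in [7].

## 4 A nonconvex Ekeland function

This section is devoted to the following result. Recall that every separable Banach space has an equivalent strictly convex norm.

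**Theorem 4.1** *Let $X$ be an infinite-dimensional separable Banach space with a strictly convex norm. There is a nonconvex function $g:X\to\mathbb R$, Lipschitz on bounded sets and equal to $\frac12\|\cdot\|^2$ outside $U$, whose Fréchet subdifferential is injective.*

*If $X$ is a Hilbert space, $g$ can moreover be chosen so that $g-c\|\cdot\|^2$ is concave for some $c>0$.*

Example 2 cannot be imitated in a Hilbert space, where Stegall's principle forces a supercoercive function to have a large set of subgradients. We shall instead add a bump $\psi$, positive exactly on $U$, to a convex function $\varphi$. The subgradients of $\varphi+\psi$ on $U$ will lie in a $\sigma$-compact set $Y_0$, and linear independence will keep them apart. The function $\varphi$ will be such that no element of $Y_0$ is a subgradient outside $U$.

Until the proof of Theorem 4.1 itself, $X$ is any infinite-dimensional separable Banach space. We write $r_k:=1-2^{-k}$.

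### 4.1 The slopes

Choose a sequence $(d_j)_{j\ge1}$ in the unit ball of $X^*$ such that $\|x\|=\sup_j\langle d_j,x\rangle$ for all $x$. Set
$$p(x):=\sum_j2^{-j}|\langle d_j,x\rangle|,\qquad q(x):=\sum_j2^{-j}\Big(\sqrt{1+\langle d_j,x\rangle^2}-1\Big).$$
Then $p$ is a norm and $p\le\|\cdot\|$. The function $q$ is strictly convex, $q\ge q(0)=0$, and $|q(x)-q(x')|\le p(x-x')$. Moreover $p$ is the support function of the norm-compact convex set
$$K:=\Big\{\sum_j2^{-j}t_jd_j:\ |t_j|\le1\Big\}.$$
Its linear span $V=\bigcup_nnK$ is $\sigma$-compact.

Arrange the pairs $(k,j)$ of positive integers in a single sequence.

**Lemma 4.2** *There are $z_{k,j}\in X^*$ with the following properties, where $F_{k,j}$ is the span of the finitely many vectors of the family which precede $z_{k,j}$:*

*(a) $\|z_{k,j}+2^{-k}d_j\|<4^{-k}$;*

*(b) $\operatorname{dist}(z_{k,j},F_{k,j})>4^{-k-1}$;*

*(c) the family $(z_{k,j})$ is linearly independent modulo $V$.*

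**Proof.** We choose the vectors in order. By Riesz's lemma there is a unit vector $e\in X^*$ with $\operatorname{dist}(e,F_{k,j})>1/2$. One of the two vectors $-2^{-k}d_j\pm\frac124^{-k}e$ satisfies (a) and (b), so these conditions define a nonempty open set. The subspace $V+F_{k,j}$ is $\sigma$-compact, hence meagre in the infinite-dimensional space $X^*$. We pick $z_{k,j}$ in the open set and outside this subspace. $\square$

Put $p_0:=0$ and, for $k\ge1$,
$$p_k(x):=4r_k\,p(x)+\sum_{l<k}\ \max_{j\le k}|\langle z_{l,j},x\rangle| .$$
This is the support function of the norm-compact convex set
$$K_k:=4r_kK+\sum_{l<k}\operatorname{co}\{\pm z_{l,j}:j\le k\}.$$
So $y\in K_k$ if and only if $\langle y,\cdot\rangle\le p_k$. We have
$$p_k\ge p_{k-1}+2^{2-k}p,\qquad p_k+2^{-k}p\le6\|\cdot\|, \tag{5}$$
$$K_k\subset V+\operatorname{span}\{z_{l,j}:l<k,\ j\ge1\}. \tag{6}$$
The sets $K_k$ increase and contain $0$. Let $Y_0:=\bigcup_kK_k$.

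### 4.2 The convex function and the bump

The convex function is obtained by repeated exact penalization on the balls $r_kB$.

**Lemma 4.3** *There is a convex $6$-Lipschitz function $\varphi\ge0$ on $X$ such that:*

*(a) $\varphi=q$ on $r_1B$, and $\varphi$ is strictly convex on $U$;*

*(b) $\partial\varphi(x)\subset K_k$ whenever $\|x\|<r_k$;*

*(c) if $y\in Y_0$ and $x\notin U$, then $\varphi(x)-\langle y,x\rangle>\inf_U(\varphi-y)$.*

**Proof.** Set $\varphi_0:=0$ and
$$\varphi_k(x):=2^{-k}q(x)+\inf_{x'\in r_kB}\big(\varphi_{k-1}(x')+p_k(x-x')\big).$$
Each $\varphi_k$ is finite, convex and nonnegative, vanishes at $0$, and is $1$-Lipschitz for the norm $p_k+2^{-k}p$. By (5), $\varphi_{k-1}$ is $1$-Lipschitz for $p_k$. So the infimum above is at least $\varphi_{k-1}(x)$, with equality for $x\in r_kB$. Thus $\varphi_k\ge\varphi_{k-1}+2^{-k}q$, with equality on $r_kB$.

The functions $\varphi_k$ therefore increase to a convex $6$-Lipschitz function $\varphi$, and
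$$\varphi=\varphi_{k-1}+2^{1-k}q\ \text{ on }r_kB,\qquad\varphi\ge\varphi_k+2^{-k}q\ \text{ on }X. \tag{7}$$
The first relation gives (a). It also shows that on $r_kB$ the function $\varphi$ is $1$-Lipschitz for $p_{k-1}+2^{2-k}p\le p_k$, which gives (b).

For (c), take $k\ge2$ with $y\in K_{k-1}$. Using both parts of (7), and then (5),
$$\begin{aligned}\varphi(x)&\ge\inf_{x'\in r_kB}\big(\varphi(x')+2^{1-k}(q(x)-q(x'))+p_k(x-x')\big)\\&\ge\inf_{x'\in r_kB}\big(\varphi(x')+\langle y,x-x'\rangle+2^{1-k}p(x-x')\big).\end{aligned}$$
Since $\|x\|\ge1$, there is $j$ with $\langle d_j,x\rangle>r_k$. For all $x'\in r_kB$ we then have
$$p(x-x')\ge2^{-j}(\langle d_j,x\rangle-r_k)>0.$$
This bound does not depend on $x'$, and (c) follows. $\square$

The bump is built from concave functions whose slopes are separated. This device goes back to the convex bodies with countably many strongly exposed points of Lindenstrauss and Phelps [9]. Put
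$$c_k(x):=2^{-k}r_k^2+\inf_j\langle z_{k,j},x\rangle,\qquad\psi:=\max\Big(0,\ \sup_{k\ge1}c_k\Big).$$

**Lemma 4.4** *The function $\psi$ is $1$-Lipschitz, is positive on $U$, and satisfies*
$$0\le\psi(x)\le\tfrac14(1-\|x\|)_+^2. \tag{8}$$
*For $x\in U$ the set $I(x):=\{k:c_k(x)=\psi(x)\}$ is finite and nonempty. One has $\|x\|<r_k$ for all $k\in I(x)$, and $\psi=\max_{k\in I(x)}c_k$ near $x$.*

**Proof.** By Lemma 4.2(a), $\|z_{k,j}\|\le1$ and
$$2^{-k}\big(r_k^2-(1+2^{-k})\|x\|\big)\le c_k(x)\le2^{-k}r_k(r_k-\|x\|). \tag{9}$$
If $\|x\|<1$, the left side is positive for large $k$. If $c_k(x)>0$, then $\|x\|<r_k$ and
$$c_k(x)\le2^{-k}(1-\|x\|-2^{-k})\le\tfrac14(1-\|x\|)^2.$$
Finally $c_k\le2^{-k}$ on $X$. So only finitely many of the continuous functions $c_k$ matter near a point where $\psi>0$, and the remaining assertions follow. $\square$

### 4.3 The subdifferential of the sum

From now until the end of Section 5, $f:=\varphi+\psi$.

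**Lemma 4.5** *Let $x\in U$ and $y\in\partial f(x)$. There are a finite nonempty set $J$ of positive integers, weights $\lambda_k>0$ with $\sum_{k\in J}\lambda_k=1$, and indices $j_k$, such that*
$$y=u+\sum_{k\in J}\lambda_kz_{k,j_k}\qquad\text{with }u\in\partial\varphi(x)\cap K_{\min J}. \tag{10}$$

**Proof.** Let $I:=I(x)$. For $k\in I$ and $n\ge1$ choose $j(k,n)$ such that $z_k^n:=z_{k,j(k,n)}$ satisfies
$$\langle z_k^n,x\rangle\le\inf_j\langle z_{k,j},x\rangle+n^{-2}.$$
Then $c_k(x+h)\le\psi(x)+\langle z_k^n,h\rangle+n^{-2}$ for all $h$. Consider the continuous convex function
$$G_n(h):=\varphi(x+h)-\varphi(x)+\max_{k\in I}\langle z_k^n,h\rangle-\langle y,h\rangle .$$
It vanishes at $0$. On a neighborhood of $0$ independent of $n$, Lemma 4.4 gives
$$G_n(h)\ge f(x+h)-f(x)-\langle y,h\rangle-n^{-2}.$$
Hence $G_n\ge-\varepsilon_n/n$ on $\frac1nB$, for some positive numbers $\varepsilon_n\to0$.

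Ekeland's principle provides $h_n$ with $\|h_n\|\le1/(2n)$ which minimizes $G_n+2\varepsilon_n\|\cdot-h_n\|$ on $\frac1nB$. By convex calculus, there are $u_n\in\partial\varphi(x+h_n)$ and convex weights $(\lambda_k^n)_{k\in I}$ with
$$\Big\|y-u_n-\sum_{k\in I}\lambda_k^nz_k^n\Big\|\le2\varepsilon_n .$$
For large $n$, Lemmas 4.3(b) and 4.4 place $u_n$ in the compact set $K_{\min I}$. Along a subsequence, $u_n\to u\in\partial\varphi(x)\cap K_{\min I}$ and $\lambda_k^n\to\lambda_k$. Let $J:=\{k\in I:\lambda_k>0\}$. Then $u\in K_{\min J}$ and
$$w_n:=\sum_{k\in J}\lambda_kz_k^n\longrightarrow y-u .$$

Suppose that the indices $j(k,n)$, $k\in J$, are unbounded. Given $n$, there is then $m>n$ such that the last of the vectors $z_k^m$, $k\in J$, in the order of Lemma 4.2, comes after all the $z_k^n$, $k\in J$. The difference $w_m-w_n$ is this last vector times its weight, plus a combination of earlier vectors. By Lemma 4.2(b),
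$$\|w_m-w_n\|\ge\min_{k\in J}\lambda_k4^{-k-1}.$$
This contradicts the convergence of $(w_n)$. So the indices are bounded, hence constant along a subsequence, and (10) follows. $\square$

**Proposition 4.6** *The function $f$ is $7$-Lipschitz and is not convex on $U$. The restriction of $\partial f$ to $U$ is injective, and $\partial f(U)\subset Y_0\setminus\{0\}$.*

**Proof.** The Lipschitz bound comes from Lemmas 4.3 and 4.4. By (9) and Lemma 4.4, there is $\gamma>0$ with $\psi(x)\le\psi(0)-\gamma\|x\|$ near $0$. A unit vector $e$ annihilated by sufficiently many of the first $d_j$ has $p(e)<\gamma$. Since $\varphi=q\le p$ near $0$, we get $f(\pm se)<f(0)$ for small $s>0$. So $f$ is not convex on $U$.

Let $y$ be as in (10), and let $m$ exceed all $k\in J$ and all $j_k$. The sum defining $p_{\min J}$ involves only indices $l<\min J$. Therefore
$$\langle y,\cdot\rangle\le p_{\min J}+\sum_{k\in J}|\langle z_{k,j_k},\cdot\rangle|\le p_m,$$
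so $y\in Y_0$.

By Lemma 4.2(c), $y$ has a unique finite expansion $v+\sum\alpha_{l,j}z_{l,j}$ with $v\in V$. By (6), its terms with $l\ge\min J$ are exactly the $\lambda_kz_{k,j_k}$, $k\in J$. In particular $y\neq0$.

Suppose that also $y\in\partial f(x')$ with $x'\in U$, and let $u'$, $J'$ come from the corresponding representation. We may assume $\min J\le\min J'$. The coefficients $\alpha_{l,j}$ with $l\ge\min J$ are nonnegative and have sum $1$. Those with $l\ge\min J'$ also have sum $1$. So those with $\min J\le l<\min J'$ vanish, and the two convex combinations coincide. Hence $u=u'\in\partial\varphi(x)\cap\partial\varphi(x')$. Strict convexity of $\varphi$ on $U$ gives $x=x'$. $\square$

**Proof of Theorem 4.1.** The function $\varphi+(\|\cdot\|-1)_+^2$ is strictly convex. Indeed, if it were affine on a nontrivial segment, both summands would be affine there. The segment would miss $U$ by Lemma 4.3(a). The norm would then be constant on it, contrary to its strict convexity.

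Consequently
$$\Phi:=\max\big(\varphi+(\|\cdot\|-1)_+^2,\ 2\|\cdot\|^2-2\big)$$
is strictly convex. It majorizes $\varphi$ and equals $\varphi$ on $U$. Since $\varphi\le6\|\cdot\|$, we have $\Phi(x)=2\|x\|^2-2$ for $\|x\|\ge5$.

On $U$ the function $\Phi+\psi$ equals $f$, so its subdifferential is injective there and takes values in $Y_0$. At a point $x\notin U$, (8) shows that $\psi$ has Fréchet derivative $0$, so $\partial(\Phi+\psi)(x)=\partial\Phi(x)$. These sets are pairwise disjoint by strict convexity, and they miss $Y_0$ by Lemma 4.3(c). Thus $\partial(\Phi+\psi)$ is injective on $X$, and we may take
$$g(x):=\tfrac1{100}\big(\Phi(5x)+\psi(5x)+2\big).$$

Now let $X$ be a Hilbert space, identified with its dual. For $\lambda>0$ consider the Moreau envelope
$$g_\lambda(x):=\inf_w\Big(g(w)+\frac{\|x-w\|^2}{2\lambda}\Big).$$
The function $g_\lambda-\|\cdot\|^2/(2\lambda)$ is concave and bounded on bounded sets, hence Lipschitz on bounded sets. For large $\|x\|$ we have $g_\lambda(x)=\|x\|^2/(2+2\lambda)$. Since $g_\lambda\to g$ pointwise as $\lambda\to0$, we can fix $\lambda$ with $g_\lambda$ nonconvex.

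Let $y\in\partial g_\lambda(x)$, and let $w_n$ realize the infimum within $n^{-2}$. Uniformly for $\|h\|=1/n$,
$$\langle y,h\rangle-o(1/n)\le g_\lambda(x+h)-g_\lambda(x)\le\lambda^{-1}\langle x-w_n,h\rangle+O(n^{-2}).$$
Hence $w_n\to w:=x-\lambda y$. The infimum is attained at $w$, which implies $y\in\partial g(w)$. So $y$ determines $w$, and then $x=w+\lambda y$. Thus $\partial g_\lambda$ is injective. For large $R$, the function $x\mapsto(1+\lambda)R^{-2}g_\lambda(Rx)$ has all the required properties. $\square$

## 5 Ekeland sets

We keep the notation of Sections 4.1–4.3 and truncate the epigraph of $f=\varphi+\psi$. Let
$$D:=\{(x,t)\in U\times\mathbb R:\ \varphi(x)\le t\le f(x)\}\subset U\times[0,7].$$

**Lemma 5.1** *Let $C\subset X\times\mathbb R$ be closed and convex, with $D\subset\operatorname{int}C$. Then $S:=C\cap\operatorname{epi}f$ is a closed nonconvex Ekeland set, and $(0,-1)$ is not normal to $S$ at any point.*

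**Proof.** The set $S$ lies in $\operatorname{epi}f$ and contains $\Gamma:=\{(x,f(x)):x\in U\}$, so it is not convex. Near a point of $\Gamma$ it coincides with $\operatorname{epi}f$. As $f$ is Lipschitz, the nonzero normals at $(x,f(x))\in\Gamma$ are the positive multiples of the $(y,-1)$ with $y\in\partial f(x)$. By Proposition 4.6, such a $y$ belongs to $Y_0\setminus\{0\}$ and determines $x$.

Let $C':=C\cap\operatorname{epi}\varphi$ and $\xi=(x,t)\in S\setminus\Gamma$. For $\xi'=(x',t')\in C'$, the point $(x',\max(t',f(x')))$ belongs to $S$. It differs from $\xi'$ by a vertical displacement $(f(x')-t')_+$. If $x\in U$, then $t>f(x)$ and this displacement vanishes for $\xi'$ near $\xi$. If $x\notin U$, it is at most $\psi(x')\le\frac14\|x'-x\|^2$. In both cases $N(S,\xi)\subset N(C',\xi)$. So every normal to $S$ at $\xi$ attains its maximum over the convex set $C'$ at $\xi$. This proves the Ekeland condition for two points of $S\setminus\Gamma$.

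It remains to see that for $y\in Y_0$ the functional $(y,-1)$ does not attain its maximum over $C'$ at any $(x,t)\in S$. If $x\in U$, it is larger at $(x,\varphi(x))\in C'$. If $x\notin U$, Lemma 4.3(c) shows that it is larger at some point $(x',\varphi(x'))\in C'$ with $x'\in U$. Hence a point of $\Gamma$ and a point of $S\setminus\Gamma$ share no nonzero normal. Taking $y=0$ gives the last assertion. $\square$

**Theorem 5.2** *For a separable Banach space $Z$, the following assertions are equivalent:*

*(a) $Z$ is finite-dimensional;*

*(b) every proper l.s.c. supercoercive Ekeland function on $Z$ is convex;*

*(c) every closed bounded Ekeland subset of $Z$ is convex.*

**Proof.** Corollary 3.3 shows that (a) implies (b), and (c) is a special case of (b). If $Z$ is infinite-dimensional, identify it with $X\times\mathbb R$, where $X$ is a closed hyperplane. Lemma 5.1, with $C$ a large ball, shows that (c) fails. $\square$

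Lemma 5.1 removes one direction from the set of normals. If we remove a net of directions, we can use them as the normals of a large cavity.

**Theorem 5.3** *Let $H$ be an infinite-dimensional separable Hilbert space and let $\varepsilon>0$. There is a closed Ekeland set $S\subset H$ such that*
$$\{\xi:\|\xi\|=1\}\subset S\subset\{\xi:1-\varepsilon\le\|\xi\|\le1+\varepsilon\}.$$

**Proof.** Write $H=X\times\mathbb R$ as an orthogonal sum, with closed unit ball $B_H$, and let $e:=(0,-1)$. Fix $r\in(0,1/200)$ and put $\delta:=100r$.

*Removing one direction.* The affine isomorphism $A(x,t):=(rx,\,-1+r^2(1+t))$ maps $D$ into the interior of $B_H$, because the image points have squared norm at most $r^2+(1-r^2)^2<1$. It maps $\operatorname{epi}f$ onto the epigraph of
$$\theta(x):=-1+r^2(1+f(x/r)).$$
Apply Lemma 5.1 with $C=A^{-1}(B_H)$. We find that $S_0:=B_H\cap\operatorname{epi}\theta$ is a closed Ekeland set to which $e$ is nowhere normal.

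The function $\theta$ is $7r$-Lipschitz and $\theta(x)\le-1+2r^2+7r\|x\|$. If $\xi=(x,t)\in B_H\setminus S_0$, then
$$\tfrac12\|x\|^2\le1+t\le2r^2+7r\|x\|.$$
This gives $\|x\|\le15r$, and then $\|\xi-e\|^2\le2(1+t)\le214r^2$. So $S_0$ and $B_H$ coincide outside the open ball of center $e$ and radius $15r$.

Let $\xi\in S_0$ with $\|\xi-e\|\le15r$, and let $v$ be a unit vector with $\langle e,v\rangle<-15r$. Then $\langle\xi,v\rangle<0$ and the last coordinate of $v$ exceeds $7r$. Hence $\xi+sv\in S_0$ for small $s>0$. A unit normal $\nu$ to $S_0$ at $\xi$ thus satisfies $\langle\nu,v\rangle\le0$ for all such $v$. Its angle with $e$ is therefore at most $\arcsin(15r)$, so
$$\|\nu-e\|\le30r. \tag{11}$$

*Removing a net of directions.* Let $(e_j)_{j\ge1}$ be a maximal family of unit vectors with mutual distances at least $\delta$. Let $S_j$ be the image of $S_0$ under an orthogonal transformation sending $e$ to $e_j$, and put $T:=\bigcap_jS_j$. This set is closed, and
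$$(1-15r)B_H\subset T\subset B_H.$$
Let $W_j$ be the closed ball of center $e_j$ and radius $15r$. These balls are at mutual distances at least $70r$. So $T$ coincides with $S_j$ near each point which lies in no $W_i$ with $i\ne j$.

Let $\nu$ be a unit vector. There is at most one $j$ with $\|\nu-e_j\|\le30r$. Fix that $j$, or any $j$ if there is none. By (11), $\nu$ is not normal to $T$ at a point of $W_i$ with $i\ne j$. So wherever $\nu$ is normal to $T$, it is normal to $S_j$. It follows that $T$ is an Ekeland set and that no $e_j$ is normal to $T$.

*The cavity.* Put $\sigma(\xi):=\sup_j\langle-e_j,\xi\rangle$. By maximality of the family,
$$(1-\delta)\|\xi\|\le\sigma(\xi)\le\|\xi\|.$$
Let $\rho:=(1-\delta)^2$ and $S':=\{\xi\in T:\sigma(\xi)\ge\rho\}$. This set is closed, contains the sphere of radius $1-\delta$, and lies in $\{\rho\le\|\xi\|\le1\}$. Near a point where $\sigma>\rho$, it coincides with $T$.

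Suppose that $\sigma(\xi)=\rho$ and that $\nu$ is a unit normal to $S'$ at $\xi$. Then $\|\xi\|\le1-\delta$, so $\xi$ is interior to $T$. Choose $j_n$ with $\langle-e_{j_n},\xi\rangle\ge\rho-n^{-2}$. Since $\langle e_{j_n},\nu-e_{j_n}\rangle\le0$, the points
$$\xi_n:=\xi+n^{-1}(\nu-e_{j_n})-n^{-2}e_{j_n}$$
belong to $S'$ for large $n$. The inequality $\langle\nu,\xi_n-\xi\rangle\le o(1/n)$ gives $\langle\nu,e_{j_n}\rangle\to1$, that is, $e_{j_n}\to\nu$. As the $e_j$ are separated, $e_{j_n}=\nu$ for large $n$, and so $\langle\nu,\xi\rangle=-\rho$.

Thus a unit normal $\nu$ at a point $\xi$ with $\sigma(\xi)=\rho$ always satisfies $\langle\nu,\xi\rangle=-\rho$. Being one of the $e_j$, it is not normal at any point where $\sigma>\rho$. Hence $S'$ is an Ekeland set. For small $r$, the set $S:=(1-\delta)^{-1}S'$ is as required. $\square$

## 6 Chebyshev sets and Legendre sets

In the preceding constructions some linear perturbations have no minimizer. In reflexive spaces this is unavoidable.

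**Proposition 6.1** *Let $f$ be a proper l.s.c. Ekeland function on a reflexive space $X$. If $f-y$ attains its infimum for every $y\in\partial f(X)$, then $f$ is convex.*

**Proof.** Let $y\in\partial f(x)$ and let $x'$ minimize $f-y$. Then $y\in\partial f(x')$, so the Ekeland property shows that $x$ also minimizes $f-y$. Hence $\partial f$ is monotone, and Theorem 2.3(b) applies. $\square$

A closed subset $M$ of a Hilbert space is a Chebyshev set exactly when every linear perturbation of $\iota_M+\frac12\|\cdot\|^2$ has a unique minimizer. Nonconvex Chebyshev sets have been announced in the recent preprint [11]. By Proposition 6.1, the function attached to such a set is never an Ekeland function. So those examples and the one in Theorem 4.1 are of different kinds.

For $S$ to be a Legendre set in the sense of [12, Definitions 4.6 and 5.1], there must in particular be a function $\iota_S^L$ on $X^*$ such that $y\in N(S,x)$ is equivalent to $x\in\partial\iota_S^L(y)$ and implies $\iota_S^L(y)=\langle y,x\rangle$. In [12] this function is required to be l.s.c. only on its domain. If it is l.s.c. on the whole space, the reciprocity restores convexity.

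**Proposition 6.2** *Let $S$ be a nonempty closed bounded Legendre subset of a reflexive space $X$, and suppose that $\iota_S^L$ is l.s.c. on $X^*$. Then $S$ is convex.*

**Proof.** The range of $\partial\iota_S^L$ lies in $S$, so $\iota_S^L$ is Lipschitz by Theorem 2.3(a). It agrees with the support function of $S$ at every functional which attains its supremum on $S$. Such functionals are dense, by Theorem 2.2 applied to the functions $\iota_S-y$. The two functions therefore coincide. Hence every $y\in N(S,x)$ attains its supremum on $S$ at $x$, and Proposition 6.1 applies. $\square$

**Remark.** The examples of Sections 4 and 5 concern the Fréchet subdifferential, and therefore also the proximal one. They rely on concave corners, where these subdifferentials are empty, and nothing is claimed about them for larger subdifferentials. We do not know whether a supercoercive $C^1$ function on $\ell_2$ with injective gradient must be convex. Theorem 3.2 shows that the weak closure of its epigraph is convex, and Example 2 shows that the answer is negative on $c_0$.
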